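# CONCENTRATION OF RANDOM RESTARTS IN THE SEQUENTIAL UPPER APPROXIMATION METHOD FOR MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential upper approximation method returns one solution of a multiobjective problem, and others are sought by restarting it from random points of a cube in $\mathbb R^n$. We ask how different these solutions are when $n$ grows and the normalized constants of the problem stay fixed. Under strong convexity of the objective approximations and a uniform Slater condition, and for a fixed stopping tolerance, exponentially many restarts are needed to observe a trade-off of a given size, even for nonconvex data. For strongly convex objectives and convex constraints, the limits of the runs also concentrate. For unconstrained strongly convex problems with quadratic approximations, $3\le m\le n$ objectives and condition numbers bounded by $\kappa>1$, the worst-case spread of the limiting values has the exact order $(\log n)^{-\log_2(\kappa/(\kappa-1))}$. For two such objectives with distinct minimizers and Lipschitz Hessians, the order is $n^{-1/2}$ if the two approximations have different curvatures. If the curvatures are equal, the decay is polynomial, with an exponent that can be arbitrarily small.

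**Keywords.** Concentration of measure; Multiobjective minimization; Random restarts; Successive upper approximation methods.

**2020 Mathematics Subject Classification.** 90C29, 65K05, 60E15.

## 1. Introduction

In multiobjective programming (MOP), a single solution is seldom enough, since a decision maker wants to see what can be gained in one criterion by conceding in another. A descent method produces one point per run. It is therefore usually run many times from random starting points.

Fadil et al. [3] propose a general descent method in which the objectives and the constraints are replaced at each iteration by upper approximations. It extends the scalar schemes of [1, 9], and it contains the steepest descent method [4] with a constant step. They test it from ten random points of $[0,1]^{50}$ and observe that different starting points give different solutions. In their convex test, however, the largest objective value lies between $96.43$ and $97.23$ in all ten runs [3, Table 1]. This leads to our question: *how different are the solutions obtained from random starting points in high dimension?*

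Several works are related to this question. Polyak and Shcherbakov [10] show that linear images of high-dimensional uniform samples gather far from the Pareto front, but they apply no descent to the samples. Lapucci and Mansueto [7] show that a front descent method can leave gaps in the front, and they modify it accordingly. Svaiter [12] proves that the steepest descent direction is Hölder continuous with exponent $1/2$, and that this exponent is optimal already for two objectives. Linear convergence on strongly convex problems is established in [2, 5, 13]. We know of no estimate, in terms of the dimension, for the spread of the solutions returned by a multiobjective descent method.

Our starting point is the classical principle that uniformly continuous functions on a high-dimensional cube are nearly constant [6, 8]. To use it, we need a dimension-free estimate for a whole run, along which the Hölder exponent may be halved at every iteration. We prove such estimates for proximal, quadratic and DC approximations. We also show that the repeated halving does occur, with a probability bounded away from zero. In contrast, the use in [3] of a separate curvature constant for each objective has an unexpected benefit: for two unconstrained objectives with different constants, the step is globally Lipschitz.

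Section 2 describes the method and gives the basic estimates. Section 3 proves the general concentration theorems. Section 4 gives sharper rates for unconstrained strongly convex problems with quadratic approximations, and Section 5 constructs problems that attain them.

## 2. Upper Approximation for MOP

Consider the problem
$$\inf_{x\in X}\,[f(x):=(f_1(x),\dots,f_m(x))],\qquad X=\{x\in C\mid h_j(x)\le0,\ j\in J\}\neq\emptyset,\tag{P}$$
where $C\subset\mathbb R^n$ is closed and convex, and $J$ is finite and possibly empty. We write $I=\{1,\dots,m\}$ and denote the unit simplex of $\mathbb R^m$ by $\Sigma_m$. A subscript $\lambda\in\Sigma_m$ denotes an average, as in $f_\lambda=\sum_i\lambda_if_i$. Vector inequalities are componentwise. The improvement function is $F_y(x)=\max_i\{f_i(x)-f_i(y)\}$.

For a convex differentiable function $\phi$, let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. We consider the approximations
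$$\mathscr U_i(x,y)=f_i(x)-f_i(y)+D_{\phi_i}(x,y),\qquad \mathscr H_j(x,y)=h_j(x)+D_{\psi_j}(x,y).$$
All the examples of [3, Section 3] have this form. We recall them for the objectives.

**Example 2.1.** The choice $\phi_i=\frac\alpha2\|\cdot\|^2$ gives the proximal approximation.

**Example 2.2.** If $\nabla f_i$ is $L_i$-Lipschitz, the choice $\phi_i=\frac{L_i}2\|\cdot\|^2-f_i$ gives the quadratic approximation
$$\mathscr U_i(x,y)=\langle\nabla f_i(y),x-y\rangle+\tfrac{L_i}2\|x-y\|^2 .$$

**Example 2.3.** If $f_i=f_i^1-f_i^2$ is a difference of convex functions with $f_i^2$ differentiable, the choice $\phi_i=f_i^2$ gives the DC approximation.

For $y\in X$, put $\mathscr U_y=\max_i\mathscr U_i(\cdot,y)$, $X_y=\{x\in C\mid\mathscr H_j(x,y)\le0,\ j\in J\}$, and
$$Ty=\operatorname*{argmin}_{x\in X_y}\mathscr U_y(x),\qquad w(y)=-\mathscr U_y(Ty).$$
The minimizer exists and is unique under each set of assumptions used below. Algorithm 1 of [3] generates $x^k=T^kx^0$. Since $y\in X_y\subset X$, we have $w(y)\ge0$ and
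$$f_i(Ty)\le f_i(y)-w(y)\quad\text{for all }i\in I.\tag{2.1}$$

**Assumption 2.1.** There are $a,\sigma>0$ and $\rho\in(0,1]$ such that:

- (H1) $\operatorname{diam}C\le1$, and each $f_i$ is $1$-Lipschitz on $C$;
- (H2) the convex functions $\phi_i,\psi_j$ have $a$-Lipschitz gradients, each $f_i+\phi_i$ is $\sigma$-strongly convex, and each $h_j+\psi_j$ is convex;
- (H3) for every $y\in X$ there is $\hat y\in C$ with $\mathscr H_j(\hat y,y)\le-\rho$ for all $j\in J$.

**Remark 2.1.** For bounded $C$, condition (H1) only fixes the units. For instance, consider the functions $\frac1n(\frac12x^\top P_ix+b_i^\top x)$ on $[0,10]^n$, with the spectra of the $P_i$ in a fixed compact subset of $(0,\infty)$ and the entries of the $b_i$ bounded. After rescaling, their constants are independent of $n$.

For convex constraints, (H3) follows from Slater's condition. Indeed, if $\hat x\in C$ and $h_j(\hat x)\le-\rho_0$ for all $j$, with $0<\rho_0\le a$, then $\hat y=y+(\rho_0/a)(\hat x-y)$ gives $\mathscr H_j(\hat y,y)\le-\rho_0^2/(2a)$.

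The first estimate combines the argument of [12] with an exact penalty.

**Proposition 2.1.** *Under Assumption 2.1, there is $B\ge1$, depending only on $a,\sigma,\rho$, such that*
$$\|T^ky-T^ky'\|\le B\|y-y'\|^{2^{-k}}\quad\text{for all }y,y'\in X,\ k\ge0 .$$

*Proof.* By (H3), there are multipliers $\pi_j\ge0$ such that $\mathscr U_y+\sum_j\pi_j\mathscr H_j(\cdot,y)\ge\mathscr U_y(Ty)$ on $C$. We have $-1\le\mathscr U_y\le1+a$ on $C$, so evaluation at $\hat y$ gives $\sum_j\pi_j\le P:=(2+a)/\rho$. Hence $Ty$ minimizes over $C$ the $\sigma$-strongly convex function
$$\Phi_y=\mathscr U_y+P\max\{0,\ \mathscr H_j(\cdot,y):j\in J\}.$$
Let $\delta=\|y-y'\|\le1$. For $x\in C$ and $\phi\in\{\phi_i,\psi_j\}$, the quantity
$$D_\phi(x,y)-D_\phi(x,y')=D_\phi(y',y)+\langle\nabla\phi(y')-\nabla\phi(y),x-y'\rangle$$
has modulus at most $2a\delta$. Thus $|\Phi_y-\Phi_{y'}|\le(1+2a+2aP)\delta$ on $C$, and
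$$\sigma\|Ty-Ty'\|^2\le\Phi_y(Ty')-\Phi_y(Ty)+\Phi_{y'}(Ty)-\Phi_{y'}(Ty')\le2(1+2a+2aP)\delta .$$
So $\|Ty-Ty'\|\le\sqrt{B\delta}$ for a suitable $B\ge1$, and the result follows by induction. □

The next two propositions give linear convergence. When the limit exists, we denote it by $\bar x=T^\infty x^0$.

**Proposition 2.2.** *Let Assumption 2.1 hold, with the $f_i$ $\mu$-strongly convex and the $h_j$ convex. There is $q\in(0,1)$, depending only on $a,\rho,\mu$, such that every run converges to a Pareto minimum $\bar x$ and $\|x^k-\bar x\|\le\sqrt{8/\mu}\,q^k$.*

*Proof.* Let $z$ minimize $F_y$ over $X$, and put $u=u(y)=-F_y(z)\in[0,1]$. Strong convexity gives
$$\|x-z\|^2\le2u/\mu\quad\text{for all }x\in X\text{ with }F_y(x)\le0.\tag{2.2}$$
Set $t=\min\{1/2,\ \rho/(8a/\mu+a/4)\}$, $s=tu/4$ and $x=y+t(z-y)+s(\hat y-y)\in C$. By (2.2), applied to $y$,
$$\tfrac a2\|x-y\|^2\le at^2u\,(2/\mu+1/16)\le\rho s .$$
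Since $h_j(\hat y)\le-\rho$ and $F_y(\hat y)\le1$, convexity yields $\mathscr H_j(x,y)\le0$ and $\mathscr U_y(x)\le-tu+2s$. Thus $w(y)\ge tu/2$.

By (2.1), $u(Ty)\le u(y)-w(y)\le q^2u(y)$ with $q^2=1-t/2$. All the iterates $x^l$ with $l\ge k$ satisfy $F_{x^k}(x^l)\le0$. By (2.2), they lie in a ball of radius $\sqrt{2/\mu}\,q^k$, which proves the convergence and the estimate. Finally $u$ is continuous, so $u(\bar x)=0$. By (2.2) with $y=\bar x$, the only $x\in X$ with $f(x)\le f(\bar x)$ is $\bar x$. □

For quadratic approximations with condition number $\kappa$, the distance estimates for the related methods in [2, 5, 13] have the ratio $\sqrt{1-1/\kappa}$. To obtain the right exponent below, we need the ratio $1-1/\kappa$.

**Proposition 2.3.** *Let $J=\emptyset$, with $C$ possibly unbounded, and let $q\in(0,1)$. Assume that $f_i+\phi_i$ is $\sigma_i$-strongly convex, where $\sigma_i\ge\sigma>0$, and that $\nabla\phi_i$ is $q\sigma_i$-Lipschitz. Then*
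$$\|x^{k+1}-x^k\|\le\sqrt{2w(x^0)/\sigma}\;q^k .$$

*Proof.* Let $x=Ty$. There is $\lambda\in\Sigma_m$ such that $x$ minimizes $\mathscr U_\lambda(\cdot,y)$ over $C$ and $\mathscr U_\lambda(x,y)=-w(y)$. Hence
$$\mathscr U_\lambda(z,y)-\mathscr U_\lambda(x,y)\ge\tfrac{\sigma_\lambda}2\|z-x\|^2\quad\text{for all }z\in C.$$
With $z=y$ we get $w(y)\ge\frac{\sigma_\lambda}2\|x-y\|^2$. For any $z\in C$,
$$\begin{aligned}\mathscr U_x(z)\ge\mathscr U_\lambda(z,x)&=\mathscr U_\lambda(z,y)-\mathscr U_\lambda(x,y)-\langle\nabla\phi_\lambda(x)-\nabla\phi_\lambda(y),z-x\rangle\\&\ge\tfrac{\sigma_\lambda}2\|z-x\|^2-q\sigma_\lambda\|x-y\|\,\|z-x\|\ \ge\ -q^2\tfrac{\sigma_\lambda}2\|x-y\|^2 .\end{aligned}$$
Therefore $w(Ty)\le q^2w(y)$, and $\frac\sigma2\|x^{k+1}-x^k\|^2\le w(x^k)\le q^{2k}w(x^0)$. □

For $\mu$-strongly convex objectives, Proposition 2.3 applies to Example 2.1 with $q=\alpha/(\alpha+\mu)$. It applies to Example 2.2 with $q=1-1/\kappa$ when each $f_i$ is $(L_i/\kappa)$-strongly convex.

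## 3. Random Restarts for MOP

From now on, $Q\subset\mathbb R^n$ is a cube of diameter at most $1$, and $\xi$ is uniformly distributed on $Q$. A *random run* starts from $x^0=G(\xi)$, where $G:Q\to X$ is a fixed $1$-Lipschitz map. One may take the identity if $Q\subset X$, and the projection onto $X$ if $X$ is convex.

The side of $Q$ is at most $n^{-1/2}$. The concentration inequality for the cube [8, Proposition 2.8] therefore implies that, for closed $S\subset Q$ and $t>0$,
$$\mathbb P(\xi\in S)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\operatorname{dist}(\xi,S)>t)\le e^{-nt^2}.\tag{3.1}$$
We use it in the following standard form.

**Lemma 3.1.** *Let $g:Q\to\mathbb R^m$ be continuous, and let $M_i$ be the smallest median of $g_i(\xi)$. If $\|g(y)-g(y')\|_\infty\le\theta$ whenever $\|y-y'\|\le t$, then*
$$\mathbb P(\|g(\xi)-M\|_\infty>\theta)\le2me^{-nt^2}.$$

*Proof.* Apply (3.1) to the $2m$ sets $\{g_i\le M_i\}$ and $\{g_i\ge M_i\}$. □

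We say that two points $x,x'$ show a *$\theta$-trade-off* if $f_i(x)<f_i(x')-\theta$ and $f_l(x')<f_l(x)-\theta$ for some $i,l\in I$. The first theorem concerns the stopping rule used in [3]. It does not require the $f_i$ or the $h_j$ to be convex.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\varepsilon,\theta\in(0,1]$. Perform $N$ random runs, each of which returns $x^{k+1}$ at the first $k$ with $w(x^k)\le\varepsilon$. The probability that some two outputs show a $\theta$-trade-off is at most*
$$2m(K+1)Ne^{-cn},\qquad\text{where }K=\lfloor1/\varepsilon\rfloor+1,\quad c=(\theta/2B)^{2^{K+1}}.$$

*Proof.* By (2.1) and (H1), every run stops after at most $K$ steps. Let $M^k$ be the vector of smallest medians of $f(T^kG(\xi))$. By (2.1),
$$M^0\ge M^1\ge\dots\ge M^K .$$
Apply Proposition 2.1 and Lemma 3.1 with $t=(\theta/2B)^{2^K}$. Outside an event of the stated probability, all $N$ starting points satisfy $\|f(T^kx^0)-M^k\|_\infty\le\theta/2$ for all $k\le K$. If the outputs $x$ and $x'$ are reached after $k$ and $k'$ steps, with $k\ge k'$, then
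$$f_i(x)\le M_i^k+\theta/2\le M_i^{k'}+\theta/2\le f_i(x')+\theta\quad\text{for all }i\in I.\qquad\square$$

**Remark 3.1.** For nonconvex data, the outputs cannot be replaced by the limits. Take $f_1(x)=W(x_1)$ and $f_2(x)=W(-x_1)$, where $W'(s)=s(s^2-1)(2+s)$ on $[-1,1]$. Use quadratic approximations on a box with $|x_1|\le1$, and center $Q$ at the origin. The first coordinate then converges to $1$ or to $-1$, each with probability $1/2$, and $W(1)\ne W(-1)$.

For strongly convex problems, the limits do concentrate. We put
$$\gamma=\log_2(1/q),$$
and we define the *spread* of the limits $\bar x,\bar x'$ of two independent random runs by
$$\mathcal S=\mathbb E\,\|f(\bar x)-f(\bar x')\|_\infty .$$

**Theorem 3.2.** *Let the hypotheses of Proposition 2.2 hold. Take $q$ from that proposition, or from Proposition 2.3 when it applies. There are a vector $M$ and constants $c,t_0>0$, the constants depending only on $a,\sigma,\rho,\mu,q$, such that*
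$$\mathbb P\left(\|f(\bar x)-M\|_\infty>c\Big(\frac{\log\log(1/t)}{\log(1/t)}\Big)^{\gamma}\right)\le2me^{-nt^2}\quad\text{for }0<t\le t_0 .$$
*In particular, $\mathcal S=O\big((\log\log n/\log n)^\gamma\big)$ when $m\le n$.*

*Proof.* Since $w\le1$, in both cases $\|T^ky-T^\infty y\|\le Aq^k$ on $X$, with $A$ depending only on the listed constants. So $T^\infty$ is continuous, and $\|y-y'\|\le t$ implies
$$\|T^\infty y-T^\infty y'\|\le2Aq^k+Bt^{2^{-k}}\quad\text{for all }k\ge0.$$
Let $r=\log(1/t)$. For small $t$, choose $k\ge0$ with $2^k\le r/(\gamma\log r)<2^{k+1}$. Then $t^{2^{-k}}\le r^{-\gamma}$ and $q^k=2^{-k\gamma}\le(2\gamma\log r/r)^\gamma$. Lemma 3.1, applied to $f\circ T^\infty\circ G$, gives the first assertion. The second follows by taking $t=n^{-1/4}$, since $\|f(\bar x)-f(\bar x')\|_\infty\le1$. □

**Remark 3.2.** The points themselves concentrate too. Indeed, $\bar x$ minimizes $F_{\bar x}$ over $X$, so $\frac\mu2\|\bar x-\bar x'\|^2\le F_{\bar x}(\bar x')\le\|f(\bar x)-f(\bar x')\|_\infty$.

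## 4. Rates for Quadratic Approximations

In this section and the next, Assumption 2.1 is replaced by the following one.

**Assumption 4.1.** We have $X=\mathbb R^n$, $J=\emptyset$ and $x^0=\xi$, and the approximations are those of Example 2.2. There are $q\in(0,1)$ and $\sigma>0$ such that, for all $i\in I$, the function $f_i$ is $(1-q)L_i$-strongly convex, $\sigma\le L_i\le1$, and $\|\nabla f_i\|\le1$ on $Q$.

The condition numbers are thus at most $\kappa=1/(1-q)$. Put $v(y)=y-Ty$ and $A=1/(\sigma(1-q))$. On $Q$ we have $w\le1/(2\sigma)$. By Proposition 2.3, every run starting in $Q$ satisfies
$$\|v(x^k)\|\le Aq^k,\qquad\|x^k-\bar x\|\le Aq^k.\tag{4.1}$$
The runs stay within distance $A$ of $Q$, where the $f_i$ are $(1+A)$-Lipschitz.

The optimality conditions for the subproblem at $y$ give $\lambda\in\Sigma_m$ such that
$$\nabla f_\lambda(y)=L_\lambda v(y),\qquad\lambda_i=0\ \text{ unless }\ \mathscr U_i(Ty,y)=\mathscr U_y(Ty).\tag{4.2}$$
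Passing to the limit along a subsequence, we see that $\bar x$ minimizes some $f_\lambda$. It is therefore a Pareto minimum.

**Lemma 4.1.** *Let Assumption 4.1 hold, and put $b=4/q^2$ and $A_1=2A/\sigma$. If $y,y'\in Q$, $\|y-y'\|\le t$ and $b\,t^{2^{-k}}\le1$, then*
$$\|T^ky-T^ky'\|\le A_1q^k\,b\,t^{2^{-k}}.$$

*Proof.* The vector $v(z)$ minimizes the $\sigma$-strongly convex function
$$v\mapsto\max_i\{-\langle\nabla f_i(z),v\rangle+\tfrac{L_i}2\|v\|^2\}.$$
Replacing $z$ by $z'$ changes its value at $v$ by at most $\|z-z'\|\,\|v\|$. As in [12], adding the two growth inequalities gives
$$\sigma\|v(z)-v(z')\|^2\le\|z-z'\|\,(\|v(z)\|+\|v(z')\|).$$
Let $\theta_j=\|T^jy-T^jy'\|/(A_1q^j)$. By (4.1), $\theta_{j+1}\le(\theta_j+\sqrt{\theta_j})/q$, which is at most $\sqrt{b\theta_j}$ when $\theta_j\le1$. Since $\theta_0\le t$, induction gives $\theta_j\le b\,t^{2^{-j}}\le1$ for $j\le k$. □

**Theorem 4.1.** *Under Assumption 4.1, if $m\le n$ and $n\ge2$, then $\mathcal S\le c(\log n)^{-\gamma}$, where $c$ depends only on $q$ and $\sigma$.*

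*Proof.* The variable $\|f(\bar x)-f(\bar x')\|_\infty$ is bounded by $(1+A)(1+2A)$, so we may assume that $n$ is large. Let $t=n^{-1/4}$, and let $k$ be the largest integer with $b\,t^{2^{-k}}\le1$. Then $q^k\le(8\log b/\log n)^\gamma$. By Lemma 4.1 and (4.1), $\|y-y'\|\le t$ implies $\|T^\infty y-T^\infty y'\|\le(A_1+2A)q^k$. We conclude by Lemma 3.1, in which the exceptional probability is at most $2ne^{-\sqrt n}$. □

A polynomial rate holds under the following quantitative form of the classical rank condition of Smale [11].

**Definition 4.1.** Let $\ell\in(0,1]$. The problem is *$\ell$-regular* if $\|\sum_i\nu_i\nabla f_i(x)\|\ge\ell\|\nu\|_1$ for every Pareto minimum $x$ and every $\nu\in\mathbb R^m$ with $\sum_i\nu_i=0$.

For $m=2$, this holds for some $\ell$ as soon as the minimizers $x_1^*,x_2^*$ of $f_1,f_2$ differ. Indeed, at a Pareto minimum the origin lies between the two gradients, so
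$$\|\nabla f_1-\nabla f_2\|=\|\nabla f_1\|+\|\nabla f_2\|\ge(1-q)\sigma\|x_1^*-x_2^*\|.$$

The next lemma shows that two runs on a regular problem can separate substantially only during the first iterations. It allows the set of active objectives to change infinitely often.

**Lemma 4.2.** *Let Assumption 4.1 hold for an $\ell$-regular problem with $H$-Lipschitz Hessians. Let $k_0$ be the least integer with $4Aq^{k_0}\le\ell$. There is $c$, depending only on $q,\sigma,\ell,H$, such that*
$$\|T^\infty y-T^\infty y'\|\le c\,\|T^{k_0}y-T^{k_0}y'\|\quad\text{for all }y,y'\in Q .$$

*Proof.* Let $z,z'$ be iterates of index at least $k_0$ of runs starting in $Q$. Let $v=v(z)$, let $\lambda$ satisfy (4.2) at $z$, and put
$$N_i=\nabla f_i(z)-L_iv,\qquad U_i=\mathscr U_i(Tz,z).$$
Primes denote the same objects at $z'$. Set
$$d=z'-z,\quad e=v'-v,\quad\nu=\lambda'-\lambda,\quad S=\frac1{L_\lambda}\int_0^1\nabla^2f_\lambda(z+td)\,dt,\quad r=e-Sd .$$
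The spectrum of $S$ lies in $[1-q,1]$. By (4.1), $\epsilon:=(\|v\|+\|v'\|)/\ell\le1/2$.

Since $\sum_i\lambda_iN_i=\sum_i\lambda_i'N_i'=0$, we have
$$\sum_i\nu_iN_i'=-\sum_i\lambda_i(N_i'-N_i)=L_\lambda r .$$
By (4.1), each $N_i'$ is within $\ell/2$ of $\nabla f_i(T^\infty z')$. Regularity then gives
$$\|\nu\|_1\le2L_\lambda\|r\|/\ell.\tag{4.3}$$
The second condition in (4.2) implies $\sum_i\nu_i(U_i'-U_i)\ge0$, and a direct computation gives
$$U_i'-U_i=-\langle N_i',e\rangle-\langle\nabla f_i(z')-\nabla f_i(z),v\rangle-\tfrac{L_i}2\|e\|^2 .$$
Hence $L_\lambda\langle r,e\rangle\le\|\nu\|_1(\|d\|\,\|v\|+\|e\|^2/2)$. Using (4.3), together with $\|v\|,\|e\|\le\epsilon\ell$ and $\|e\|\le\|r\|+\|d\|$, we get
$$\langle r,e\rangle\le\epsilon\|r\|\,(3\|d\|+\|r\|).$$
Since $\|r\|^2\le\langle r,e\rangle+\|r\|\,\|d\|$, it follows that
$$\|r\|\le5\|d\|,\qquad\langle r,e\rangle\le40\epsilon\|d\|^2,\qquad\|\nu\|_1\le10\|d\|/\ell.\tag{4.4}$$
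Write $\|x\|_S^2=\langle Sx,x\rangle$. As $Tz'-Tz=d-e$, we obtain
$$\|Tz'-Tz\|_S^2=\|d\|_S^2-2\langle e-r,e\rangle+\|e\|_S^2\le\Big(1+\frac{80\epsilon}{1-q}\Big)\|d\|_S^2.\tag{4.5}$$

Now fix multipliers $\lambda^k$ at $T^ky$. For $k\ge k_0$, let $d^k$ and $S_k$ correspond to the pair $(T^ky,T^ky')$. Applied to the pair $(T^ky,T^{k+1}y)$, the last inequality in (4.4) gives $\|\lambda^{k+1}-\lambda^k\|_1\le10Aq^k/\ell$. With (4.1) and the Lipschitz continuity of the Hessians, this yields $\|S_{k+1}-S_k\|\le c'q^k$. By (4.5),
$$\|d^{k+1}\|_{S_{k+1}}^2\le(1+c''q^k)\,\|d^k\|_{S_k}^2 ,$$
where $c',c''$ depend only on $q,\sigma,\ell,H$. The product of these factors converges, and the norms $\|\cdot\|_{S_k}$ are uniformly equivalent to the Euclidean norm. □

When $L_1=L_2$, the map $v$ need not be Hölder with any exponent above $1/2$ [12]. Unequal constants remove this obstruction.

**Lemma 4.3.** *Let $m=2$ and $X=\mathbb R^n$, and use Example 2.2 with $L_1>L_2>0$. Then $v$ is Lipschitz with constant $1+3(L_1+L_2)/(L_1-L_2)$. No convexity of $f_1,f_2$ is needed.*

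*Proof.* Let $p=(\nabla f_1(y)-\nabla f_2(y))/(L_1-L_2)$ and $\zeta=\nabla f_2(y)-L_2p$, so that $\nabla f_i(y)=L_ip+\zeta$ for $i=1,2$. In the variable $u=v-p$, the subproblem consists, up to a constant, in minimizing
$$-\langle\zeta,u\rangle+\max_{i=1,2}\tfrac{L_i}2(\|u\|^2-\|p\|^2).$$
The second term is radial. So the minimizer is a nonnegative multiple of $\zeta$, and its norm is the median of the three numbers $\|\zeta\|/L_1$, $\|p\|$ and $\|\zeta\|/L_2$. It is therefore $1$-Lipschitz in $p$. By strong convexity, it is $(1/L_2)$-Lipschitz in $\zeta$.

As functions of $y$, the vectors $p$ and $\zeta/L_2$ are Lipschitz with constants $\Gamma=(L_1+L_2)/(L_1-L_2)$ and $1+\Gamma$. Thus $v=p+u$ is $(1+3\Gamma)$-Lipschitz. □

**Theorem 4.2.** *Under the hypotheses of Lemma 4.2, the following assertions hold.*

*(1) We have $\mathcal S\le c\,((1+\log2m)/n)^{\beta}$, where $c$ depends only on $q,\sigma,\ell,H$, and*
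$$\beta=2^{-k_0-1}\ge\tfrac12\big(q\ell/(4A)\big)^{1/\gamma}.$$

*(2) If $m=2$ and $L_1\ne L_2$, then $\mathcal S\le c\,n^{-1/2}$, where $c$ depends in addition on $|L_1-L_2|$.*

*Proof.* (1) The bound on $\beta$ follows from $4Aq^{k_0-1}>\ell$. Let $g=f\circ T^\infty$. Lemmas 4.1 and 4.2 give
$$\|g(y)-g(y')\|_\infty\le c\|y-y'\|^{2\beta}$$
when $b\|y-y'\|^{2\beta}\le1$. Since $g$ has bounded oscillation, this holds on all of $Q$ after enlarging $c$. By Lemma 3.1, the variable $Z=(\|g(\xi)-M\|_\infty/c)^{1/\beta}$ satisfies $\mathbb P(Z>s)\le2me^{-ns}$. Hence $\mathbb EZ\le(1+\log2m)/n$, and Jensen's inequality gives $\mathcal S\le2c(\mathbb EZ)^\beta$.

(2) By Lemmas 4.2 and 4.3, $g$ is Lipschitz on $Q$. The same argument applies with $\beta=1/2$. □

**Example 4.1.** The order $n^{-1/2}$ is attained. Let $n\ge2$, let $Q=[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$, and take
$$f_1(x)=\tfrac12\|x-e_1/2\|^2,\qquad f_2(x)=\tfrac14\|x+e_1/2\|^2,\qquad L_1=1,\quad L_2=\tfrac12 .$$
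The approximations are exact. The function $f_1-f_2=\frac14\|x\|^2-\frac34x_1+\frac1{16}$ maps $Q$ into $[-\frac14,\frac12]$, which is its range on the Pareto segment. So a run reaches in one step the Pareto minimum with the same value of $f_1-f_2$ as $\xi$. This value is a sum of independent terms, and the term in $\xi_1$ has slope at most $-1/2$. By Jensen's inequality, $2\mathcal S\ge\frac12\mathbb E|\xi_1-\xi_1'|=1/(6\sqrt n)$.

## 5. Worst-Case Problems

We now show that the rate in Theorem 4.1 and the order $\ell^{1/\gamma}$ of the exponent in Theorem 4.2 cannot be improved. In the problems below, a run passes through $K$ small regions in which two gradients nearly coincide. In each region, a small transversal deviation is replaced by roughly its square root.

### 5.1. Construction of the problems

Fix $q\in(0,1)$ and two $C^\infty$ functions on $\mathbb R$:

- an odd function $\omega$, supported in $[-1,1]$, with $\omega(t)=t$ for $|t|\le1/2$;
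- a nonincreasing function $\chi_0$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $\int_1^2\chi_0=1/2$.

Let $K\ge1$ and $0<\tau\le\eta\le1/4$, where $\eta$ is fixed below. Define
$$\tau_j=\tau^{2^j},\qquad s_0=7,\qquad s_j=\frac{s_{j-1}+\tau_{j-1}}q+4+\frac{3j}2,\qquad R=s_K .$$
Then $s_j-s_{j-1}-\tau_{j-1}\ge11/2$. Summing the increments of $q^js_j$ gives $R\le c_qq^{-K}$, where $c_q$ depends only on $q$. Put
$$E(s)=\chi_0(s-7)+\sum_{j=1}^K\omega(s-s_j),\qquad\chi(s)=\chi_0(s-8)+\sum_{j=1}^K\chi_0(|s-s_j|).$$
In each of these two expressions the terms have disjoint supports, and $\chi=1$ on the support of $E$.

Define $g$ by $g(0)=g'(0)=0$ and $g''=q(1-\chi/2)$. Since $\int_0^{s_j}\chi=8+3j$, we have
$$g'(s_j)=s_{j-1}+\tau_{j-1}\quad\text{for }1\le j\le K.\tag{5.1}$$
Denote the first two coordinates of $x\in\mathbb R^n$ by $s$ and $z$. For $i\in\{+,-,3\}$, let $f_i=\frac12\|\cdot\|^2-\phi_i$, where
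$$\phi_\pm(x)=g(s)+\tfrac q4z^2\pm\eta E(s)\omega(z),\qquad\phi_3(x)=-R(s+z).$$

The second and third derivatives of $E(s)\omega(z)$ are bounded independently of $K$ and $\tau$. On the support of $E$, the Hessian of $g(s)+\frac q4z^2$ in $(s,z)$ is $q/2$ times the identity. We can therefore fix $\eta$, depending only on $q$, so that the spectra of $\nabla^2\phi_\pm$ lie in $[0,q]$ everywhere. Each $f_i$ is then $(1-q)$-strongly convex with a $1$-Lipschitz gradient, and its third derivatives are bounded in terms of $q$. We take $L_i=1$.

### 5.2. Behavior of the algorithm

For $0\le j\le K$, let
$$B_j^\pm=\{x\mid\tau_j\le s-s_j\le2\tau_j,\ \ \eta\tau_j^2\le\pm z\le\tau_j\}.$$

**Lemma 5.1.** *For each of the problems $(f_+,f_-)$ and $(f_+,f_-,f_3)$, a run starting in $B_K^\pm$ converges to a point $(0,\pm\bar z,0,\dots,0)$ with $\eta\tau^2\le\bar z\le\tau$.*

*Proof.* Since all $L_i$ equal $1$, the vector $v(y)$ is the element of least norm in the convex hull of the gradients. So $Ty$ is the projection of $y$ onto the convex hull of the points $p_i=\nabla\phi_i(y)$. These points lie in the $(s,z)$-plane, and we may ignore the other coordinates. A point $x$ of the hull equals $Ty$ if and only if $\langle y-x,x-p_i\rangle\ge0$ for all $i$.

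We use only the following facts about $p_3$: its first coordinate is $-R$, and its second has modulus $R$. The reflection $z\mapsto-z$ preserves these facts and exchanges $f_+$ and $f_-$. It is thus enough to treat $B_K^+$.

Let $y=(s_j+t,z)\in B_j^+$ with $j\ge1$. By (5.1),
$$p_\pm=\big(s_{j-1}+\tau_{j-1}+\tfrac q2t\pm\eta z,\ \ \tfrac q2z\pm\eta t\big).$$
The first coordinate of $y-p_+$ is at least $5$, and the second lies in $[-\eta t,1]$. Since $z\ge\eta\tau_j^2$ and $t\le2\tau_j$,
$$\langle y-p_+,p_+-p_-\rangle\ge2\eta(5z-\eta t^2)>0,\qquad\langle y-p_+,p_+-p_3\rangle\ge5R-(R+1)>0 .$$
Hence $Ty=p_+$. Moreover,
$$0\le\tfrac q2t+\eta z\le2\tau_j\le\tau_{j-1},\qquad\eta\tau_{j-1}^2=\eta\tau_j\le\tfrac q2z+\eta t\le\tau_{j-1}.$$
So $T(B_j^+)\subset B_{j-1}^+$, and the run reaches $B_0^+$ after $K$ steps.

The set $B_0^+$ lies in the region $0\le s\le8$, $0\le z\le\eta$. For $y=(s,z)$ in this region, $p_\pm=(qs/2,\ qz/2\pm\eta)$. The point $x=(qs/2,z)$ belongs to $[p_-,p_+]$, and $y-x=((1-q/2)s,0)$. Thus $\langle y-x,x-p_\pm\rangle=0$ and $\langle y-x,x-p_3\rangle\ge0$, so $Ty=x$. From then on, $z$ is constant and $s$ tends to $0$. □

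**Theorem 5.1.** *For every $q\in(0,1)$ there are $c_1,c_2,\ell_0>0$ with the following properties. All the problems below are $C^\infty$ and satisfy Assumption 4.1 with $L_i=1$, for a cube of diameter $1/4$.*

*(1) For every large $n$, there is a problem with $m=3$, whose Pareto front has $\|\cdot\|_\infty$-diameter at least $1/16$, such that*
$$\mathcal S\ge c_1(\log n)^{-\gamma}.$$

*(2) For every $\ell\in(0,\ell_0]$ and every $n$ large enough in terms of $q$ and $\ell$, there is an $\ell$-regular problem with $m=2$ and $(c_2/\ell)$-Lipschitz Hessians such that*
$$\mathcal S\ge c_1\ell^2\,n^{-c_2\ell^{1/\gamma}}.$$

*Proof.* Given $K$, take $\tau=n^{-2^{-K}/3}$, so that $\tau_K=n^{-1/3}$. The choices of $K$ below ensure, for large $n$, that
$$K\ge1,\qquad\tau\le\eta,\qquad R\le n^{1/6}.\tag{5.2}$$
Let $Q'$ be the axis-parallel cube of side $R/\sqrt n$ centered at $(R+\frac32\tau_K,0,\dots,0)$. By (5.2), a point of $Q'$ lies in $B_K^\pm$ as soon as $\pm z\ge\eta\tau_K^2$. Each of these two events has probability
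$$\tfrac12-\eta n^{-1/6}/R\ge\tfrac25 .$$
By Lemma 5.1, with probability at least $1/4$, two independent runs converge to points $(0,\bar z,0,\dots,0)$ and $(0,-\bar z',0,\dots,0)$, in some order, with $\bar z,\bar z'\in[\eta\tau^2,\tau]$.

At these two points, the values of $f_3$ differ by
$$(\bar z+\bar z')\big(R+(\bar z-\bar z')/2\big)\ge R\eta\tau^2 .$$
The values of $f_--f_+$ differ by $2\eta(\bar z+\bar z')$. So the values of $f_+$ or those of $f_-$ differ by at least $2\eta^2\tau^2$.

On $Q'$ we have $\|y\|\le3R/2+1$ and $\|\nabla\phi_\pm(y)\|\le\eta+\|y\|$. Hence $\|\nabla f_i\|\le4R$ on $Q'$ for all three objectives. Replace $f_i$ by $x\mapsto f_i(4Rx)/(4R)^2$, and $Q'$ by $Q=Q'/(4R)$. This rescales the runs, and Assumption 4.1 now holds. We obtain
$$\mathcal S\ge\frac{\eta\tau^2}{64R}\ \text{ for }(f_+,f_-,f_3),\qquad\mathcal S\ge\frac{\eta^2\tau^2}{32R^2}\ \text{ for }(f_+,f_-).\tag{5.3}$$

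(1) Let $K$ be the largest integer with $2^K\le\log n/(3\log(1/\eta))$. Then $\eta^2<\tau\le\eta$ and $R\le c_q2^{\gamma K}\le c_q(\log n)^\gamma$. So (5.2) holds for large $n$, and (5.3) gives the bound.

The origin minimizes $f_++f_-$, so it is a Pareto minimum. The minimizer of $f_3$ is one too. After rescaling, the values of $f_3$ at these two points differ by $1/16$.

(2) Let $K$ be the largest integer with $4c_qq^{-K}\le\eta/\ell$. For small $\ell$ and large $n$, (5.2) holds. We also have $4R\le\eta/\ell$ and $2^{-K}=q^{K/\gamma}\le c_2\ell^{1/\gamma}$.

Before rescaling, the minimizers of the convex combinations of $f_+$ and $f_-$ form the segment of points $(0,z,0,\dots,0)$ with $|z|\le\eta/(1-q/2)$. This is the Pareto set, and $\|\nabla f_+-\nabla f_-\|=2\eta$ on it. The rescaled problem is therefore regular with constant $\eta/(4R)\ge\ell$. Rescaling multiplies the third derivatives by $4R\le\eta/\ell$. Finally, (5.3) gives $\mathcal S\ge\frac12\ell^2\tau^2\ge\frac12\ell^2n^{-2^{-K}}$. □

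### 5.3. Comments on the results

- Repeating $f_3$ extends Theorem 5.1(1) to every $m\ge3$. With Theorem 4.1, this gives the exact worst-case order for $3\le m\le n$.
- Taking for $C$ a ball that contains all the runs, and changing units, puts these problems under Assumption 2.1. Hence the exponent $\gamma$ in Theorem 3.2 is optimal when $q$ is that of Proposition 2.3.
- We have not determined whether the factor $\log\log n$ in Theorem 3.2 is needed. Nor have we found the best exponent when the constraints are approximated.
- The results are asymptotic. The constant $c$ in Theorem 3.1 is very small, and we claim no quantitative prediction for the tests of [3], where $n=50$.

## 6. Conclusion

We have studied how different the solutions are that the sequential upper approximation method obtains from random points of a cube. When the normalized constants are fixed and the dimension grows, the outputs at a fixed tolerance become nearly ordered by dominance under Assumption 2.1. If moreover the objectives are strongly convex and the constraints convex, the limits gather around one point. For unconstrained strongly convex problems with quadratic approximations, we found the exact worst-case speed of this collapse, which is logarithmic with three objectives. With two regular objectives, Lipschitz Hessians and unequal curvature constants, it is $n^{-1/2}$. Every Pareto minimum is a fixed point of the method, so the loss of diversity comes from the way the starting points are drawn.
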